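# An Approximate Ehrhard Inequality and the Limit Laws of the Uniform Deviation of Empirical Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $U_n$ be the uniform deviation of the empirical measure of an i.i.d. sample over a pointwise separable class of sets. Let $q(z)$ be the quantile of $\sqrt n\,U_n$ at the normal level $\Phi(z)$. We show that on $[-R,R]$, $R\ge1$, the function $q$ is within $C\delta(R+\log(1/\delta))$ of a convex function, provided that $\delta=(EU_n)^{1/2}+(R/\sqrt n)^{1/5}$ is below a universal constant. The power $1/2$ cannot be increased. If the class and the measure vary with $n$, subject only to $EU_n\to0$, the limit laws of $\sqrt n(U_n-EU_n)$ are exactly the centered laws of $\psi(Z)$, with $Z$ standard normal and $\psi$ convex with slopes in $[0,1/2]$. This covers Vapnik–Chervonenkis dimension $o(n)$, and it fails for dimension proportional to $n$. The results come from a dimension-free approximate form of Ehrhard's inequality for sums of independent bounded random vectors.

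*Key words and phrases:* empirical measure, uniform deviation, Ehrhard's inequality, limit law, moderate deviations.

## 1. INTRODUCTION

Consider independent observations $X_1,\dots,X_n$ from a probability measure $\mu$ on $R^d$, their empirical measure $\mu_n$, and the uniform deviation

$$U_n=\sup_{A\in\mathcal A}|\mu_n(A)-\mu(A)|$$

over a class $\mathcal A$ of Borel sets. We always take $\mathcal A$ to be *pointwise separable*: the indicator of each member is the pointwise limit of a sequence of indicators from one fixed countable subclass. That subclass gives the same $U_n$. The letters $c$ and $C$ denote positive universal constants.

Strengthening an inequality of Vapnik and Chervonenkis [16], Devroye [4] proved that

$$P\{U_n>\varepsilon\}\le C\,s(\mathcal A,n^2)\,e^{-2n\varepsilon^2},\tag{1.1}$$

where $s(\mathcal A,m)$ is the largest number of traces of $\mathcal A$ on $m$ points. Talagrand [13] improved the factor for classes of finite Vapnik–Chervonenkis (VC) dimension. After centering, the factor disappears altogether: McDiarmid's inequality [9] gives

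$$P\{\pm(U_n-EU_n)\ge\varepsilon\}\le e^{-2n\varepsilon^2}.\tag{1.2}$$

Thus $\sqrt n(U_n-EU_n)$ is tight, however $\mathcal A$ and $\mu$ vary with $n$. We ask what its law can be.

For a fixed VC class and a fixed $\mu$, $\sqrt n\,U_n$ converges in law to the supremum norm of the Gaussian process with the same covariance (Dudley [6]). For maxima of a growing number $N$ of sums, approximations of this kind were obtained by Chernozhukov, Chetverikov and Kato [2]. Sharp or nearly sharp rates for arbitrary correlations are now known (Chernozhukov *et al.* [3]; Lopes and Masini [8]), as are moderate deviation results for $\log N=o(n^{1/3})$ [17].

Matching covariances cannot answer our question in general. Even after centering, it can give the wrong law once the VC dimension $v$ is much larger than $\sqrt n$ (see the Note in Section 4). Yet $U_n$ still tends to zero whenever $v=o(n)$, because $EU_n\le C\sqrt{v/n}$ [5].

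Let $\Phi$ and $\varphi$ be the distribution function and density of a standard normal variable $Z$. For sets $K_0,K_1$, numbers $z_0,z_1$ and $0\le t\le1$, write $K_t=(1-t)K_0+tK_1$ and $z_t=(1-t)z_0+tz_1$. The laws of Gaussian suprema are governed by the following result.

**THEOREM** (Ehrhard [7]). *If $G$ is a Gaussian vector, $K_0,K_1$ are closed convex sets, and $P\{G\in K_i\}\ge\Phi(z_i)$ for $i=0,1$, then $P\{G\in K_t\}\ge\Phi(z_t)$.*

Hence the quantile of a Gaussian supremum at level $\Phi(z)$ is convex in $z$. Conversely, a convex function of $Z$ is the supremum of a family of Gaussian variables $\sigma Z+b$.

We show that a law of large numbers is enough to force this Gaussian convexity. For $r\ge0$ and $R\ge1$, put

$$\delta=\sqrt r+(R/\sqrt n)^{1/5},\qquad \Delta=\delta\,\big(R+\log(1/\delta)\big).\tag{1.3}$$

**THEOREM 1.** *Let $\xi_1,\dots,\xi_n$ be independent centered random vectors in the unit ball of a finite-dimensional normed space, and let $S=n^{-1/2}\sum\xi_k$. Suppose that $E\|S\|\le r\sqrt n$ and $\delta\le c$. If $K_0,K_1$ are closed and convex, $z_0,z_1\in[-R,R]$, and $P\{S\in K_i\}\ge\Phi(z_i)$ for $i=0,1$, then*

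$$P\{\operatorname{dist}(S,K_t)\le C\Delta\}\ge\Phi(z_t-C\Delta),\qquad 0\le t\le1.\tag{1.4}$$

*The constants depend neither on the dimension nor on the norm.*

Now let $q(z)=\min\{x:P\{\sqrt n\,U_n\le x\}\ge\Phi(z)\}$, so that $\sqrt n\,U_n$ has the law of $q(Z)$.

**THEOREM 2.** *Take $r=EU_n$ in (1.3). If $\delta\le c$, there is a convex function $\psi$ on the line, with slopes in $[0,3]$, such that*

$$|q(z)-\psi(z)|\le C\Delta,\qquad |z|\le R.\tag{1.5}$$

Let $\Psi$ be the family of convex functions $\psi$ on the line with slopes in $[0,1/2]$ and $E\psi(Z)=0$. In the next two statements, $d$, $\mathcal A$ and $\mu$ may all depend on $n$.

**THEOREM 3.**

(a) *If $EU_n\to0$, every subsequence has a further subsequence along which $\sqrt n(U_n-EU_n)$ converges in law, and with all moments, to $\psi(Z)$ for some $\psi\in\Psi$.*

(b) *For each $\psi\in\Psi$ there is a sequence of finite classes and measures for which $EU_n\to0$ and $\sqrt n(U_n-EU_n)$ converges in law to $\psi(Z)$.*

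(c) *For each $p\in(0,1)$ there is a sequence of finite classes of VC dimension at most $pn$, and of measures, for which $EU_n\to p$ and $\sqrt n(U_n-p)$ converges in law to $\sqrt{p(1-p)}\,\min(Z,0)$.*

**COROLLARY.** *Suppose that $EU_n\to0$.*

(a) *Let $n\operatorname{Var}U_n\to s^2$, and let $m_n$ be the smallest median of $U_n$. The following are equivalent:*

- *$\sqrt n(U_n-EU_n)$ converges in law to $sZ$;*
- *$\sqrt n(EU_n-m_n)\to0$;*
- *$n^{3/2}E(U_n-EU_n)^3\to0$.*

(b) *Let $\varepsilon_n\to0$, $\sqrt n\,\varepsilon_n\to\infty$ and $\alpha>0$. If $P\{U_n-EU_n>\varepsilon_n\}\le e^{-\alpha n\varepsilon_n^2}$, then for fixed $t$,*

$$P\{U_n-EU_n>t\varepsilon_n\}\le e^{-(\alpha-o(1))nt^2\varepsilon_n^2},\qquad 0<t\le1,$$

$$P\{U_n-EU_n<-t\varepsilon_n\}\le e^{-(\alpha-o(1))nt^2\varepsilon_n^2},\qquad t>0.$$

*Note.* The condition $EU_n\to0$ is the uniform law of large numbers, characterized for a fixed class in [16] and by Steele [12]. It holds for every $\mu$ in the following cases:

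1. the closed orthants, rectangles, halfspaces or balls of $R^d$, with $d=o(n)$;
2. any classes of VC dimension $o(n)$;
3. any classes with $e^{o(n)}$ members.

*Note.* The limit in Theorem 3(c) has a concave, nonlinear quantile function on the normal scale. So dimension $o(n)$ cannot be relaxed to dimension $pn$, however small $p$ is. In that example $2q(0)-q(-1)-q(1)\to\sqrt{p(1-p)}$. Every convex function therefore misses $q$ on $[-1,1]$ by at least $\frac14\sqrt{p(1-p)}-o(1)$, and the dependence of (1.5) on $EU_n$ is optimal up to the logarithm. We do not claim that the power $1/5$ is optimal.

*Note.* Theorem 2 does not identify $\psi$. Where the results of [2, 3, 6, 8] apply, they do identify it and are more precise. For one fixed class and measure, Theorem 3(a) can also be reached through finite nets and concentration. The content of (1.5) is its uniformity.

The algebra behind (2.3) below comes from Borell's heat flow proof of Ehrhard's inequality [1], which van Handel [14] recast in terms of stochastic control. Our contribution is to implement the controls on an arbitrary product space by exchanging about $\sqrt n$ observations, and to pay for the exchange with the law of large numbers. A different discrete Brunn–Minkowski inequality, for Hamming midpoints, is due to Ollivier and Villani [10]. Paouris and Valettas [11] used Ehrhard's inequality to bound Gaussian lower tails. The sign change argument for the third moment goes back to van Zwet [15].

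## 2. PROOF OF THEOREM 1

For a bounded random variable $Y$, let $\mathcal E[Y]=\Phi^{-1}(E\Phi(Y))$.

**LEMMA 1.** (a) *$|\mathcal E[Y]-\mathcal E[Y']|\le\|Y-Y'\|_\infty$.*

(b) *Let $Y$ take values in an interval of length $\beta$, and put $y=\mathcal E[Y]$. If $|y|\le L$, where $L\ge1$ and $L\beta\le1$, then*

$$\big|EY-y-\tfrac12y\operatorname{Var}Y\big|\le CL^2\beta^3 .$$

*Proof.* The function $J=\varphi\circ\Phi^{-1}$ is concave, since $J''=-1/J$. Thus

$$\frac{d}{dt}\mathcal E[Y+t]=\frac{EJ(\Phi(Y+t))}{J(E\Phi(Y+t))}\le1 .$$

As $\mathcal E$ is monotone, (a) follows.

For (b), let $H=Y-y$, so that $|H|\le\beta$. We have

$$\frac{\Phi(Y)-\Phi(y)}{\varphi(y)}=\int_0^He^{-ys-s^2/2}\,ds=H-\tfrac12yH^2+O(L^2\beta^3).$$

The left side has mean zero. Hence $EH=\frac12yEH^2+O(L^2\beta^3)$, and in particular $EH=O(L\beta^2)$. Replacing $EH^2$ by $\operatorname{Var}Y$ costs $O(L^3\beta^4)$, which is $O(L^2\beta^3)$. ∎

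The main step is the case of midpoints.

**LEMMA 2.** *Let $S$ and $r$ be as in Theorem 1, let $M\ge1$, and suppose that*

$$\tau=\sqrt r+(M/\sqrt n)^{1/5}\le\tfrac13 .$$

*If $K_0,K_1$ are closed convex sets and $z_0,z_1$ are real numbers with $P\{S\in K_i\}\ge\Phi(z_i)+\Phi(-M)$ for $i=0,1$, then*

$$P\{\operatorname{dist}(S,K_{1/2})\le146M\tau\}\ge\Phi(z_{1/2}-CM\tau^2)-\Phi(-M).$$

*Proof.* Put

$$T=\frac M\tau,\qquad \beta=\frac2{\tau\sqrt n},\qquad \kappa=3M\beta=\frac{6T}{\sqrt n},\qquad \rho=4\kappa,\qquad s=144M\tau .$$

Since $M/\sqrt n\le\tau^5$, we have $\kappa\le6\tau^4<1/8$ and $\rho\le24\tau^4<1/2$.

*Three functions.* For $x=(x_1,\dots,x_n)$ with entries in the unit ball, write $S(x)=n^{-1/2}\sum x_k$. Define

$$f^i_n(x)=M-\frac{\operatorname{dist}(S(x),K_i)}\tau,\qquad i=0,1,$$

$$h_n(x)=\max\Big\{-M,\;M+\frac{s-\operatorname{dist}(S(x),K_{1/2})}\tau\Big\}.$$

For $0\le k<n$, let

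$$f^i_k(x_1,\dots,x_k)=\mathcal E[f^i_n(x_1,\dots,x_k,\xi_{k+1},\dots,\xi_n)],$$

and define $h_k$ in the same way. Then $f^i_k\le M$ and $h_k\ge-M$. By Fubini's theorem, $f^i_{k-1}(\cdot)=\mathcal E[f^i_k(\cdot,\xi_k)]$, and likewise for $h$. By Lemma 1(a), each of these functions varies by at most $\beta$ when one argument is changed. Moreover,

$$\Phi(f_0^i)\ge\Phi(M)P\{S\in K_i\}\ge\Phi(z_i),$$

$$\Phi(h_0)\le P\{\operatorname{dist}(S,K_{1/2})\le s+2M\tau\}+\Phi(-M).$$

It is therefore enough to prove that

$$\tfrac12(f^0_0+f^1_0)-h_0\le CM\tau^2.\tag{2.1}$$

*Three samples.* We construct sequences $Y^0,Y^1,W$ one coordinate at a time and follow the defect

$$D_k=\tfrac12\sum_{i=0}^1f^i_k(Y^i_1,\dots,Y^i_k)-h_k(W_1,\dots,W_k).$$

The left side of (2.1) is $D_0$.

Suppose that $k-1$ steps have been made, and condition on them. Let $\nu$ be the law of $\xi_k$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\nu)$. Write $a_0,a_1,b$ for the current values of $f^0_{k-1},f^1_{k-1},h_{k-1}$. Let $u_0,u_1,w$ be the functions $f^0_k,f^1_k,h_k$ of their last argument, each centered under $\nu$. These three functions are bounded in absolute value by $\beta$.

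If $D_{k-1}\le0$, set $p_0=p_1=0$. If $D_{k-1}>0$, the bounds $a_i\le M$ and $b\ge-M$ force $a_0,a_1,b\in[-3M,M]$. In that case set

$$p_i=-\tfrac12a_i(u_i+w),\qquad i=0,1.$$

In both cases $\int p_i\,d\nu=0$ and $|p_i|\le\kappa$. Put $\bar p=(p_0+p_1)/2$, $\theta=(p_0-p_1)/2$ and $\bar\nu=(1+\bar p)\nu$.

Draw $W_k$ and $W_k'$ from $\bar\nu$, and a Bernoulli variable $I_k$ with mean $\rho$, all three independently. If $I_k=0$, let $Y^0_k=Y^1_k=W_k$. If $I_k=1$, let $(Y^0_k,Y^1_k)$ equal $(W_k',W_k)$ with probability $\omega(W_k')$ and $(W_k,W_k')$ otherwise, where

$$\omega=\frac12+\frac{\theta}{\rho(1+\bar p)}\in[0,1].$$

Since $\int\omega\,d\bar\nu=1/2$, the conditional law of $Y^0_k$ is

$$(1-\rho/2)\bar\nu+\rho\,\omega\bar\nu=\bar\nu+\theta\nu=(1+p_0)\nu .$$

Similarly, that of $Y^1_k$ is $(1+p_1)\nu$. The sum of the two points does not depend on how they were assigned:

$$Y^0_k+Y^1_k=2W_k-I_k(W_k-W_k').\tag{2.2}$$

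Call $Q$ the law of the whole construction.

*A positive defect persists.* Let $E'$ denote expectation under $Q$ given the first $k-1$ steps, and suppose that $D_{k-1}>0$. Apply Lemma 1(b) with $L=3M$. Up to errors $O(M^2\beta^3)$,

$$E'f^i_k=a_i+\tfrac12a_i\langle u_i,u_i\rangle+\langle p_i,u_i\rangle=a_i-\tfrac12a_i\langle u_i,w\rangle,$$

$$E'h_k=b+\tfrac12b\langle w,w\rangle-\tfrac14\sum_{i=0}^1a_i\langle u_i+w,w\rangle .$$

The terms $\langle u_i,w\rangle$ cancel in $D_k$, leaving

$$E'D_k=\big(1+\tfrac12\langle w,w\rangle\big)D_{k-1}+O(M^2\beta^3).\tag{2.3}$$

Thus the positive parts satisfy $E'D_k^+\ge D_{k-1}^+-CM^2\beta^3$. This also holds, trivially, when $D_{k-1}\le0$. As $nM^2\beta^3\le8M\tau^2$, summing over $k$ gives

$$D_0\le E_QD_n^++CM\tau^2.\tag{2.4}$$

*The final defect is small.* The function $F=\operatorname{dist}(\cdot,K_{1/2})$ is convex and 1-Lipschitz, and

$$F\Big(\frac{y_0+y_1}2\Big)\le\frac{\operatorname{dist}(y_0,K_0)+\operatorname{dist}(y_1,K_1)}2 .$$

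Let $\ell$ be a subgradient of $F$ at $S(W)$, chosen as a Borel function of $W=(W_1,\dots,W_n)$ alone. Its dual norm is at most 1. By (2.2),

$$\tau D_n+s\le F(S(W))-F\Big(\frac{S(Y^0)+S(Y^1)}2\Big)\le V,\tag{2.5}$$

where

$$V=\frac1{2\sqrt n}\sum_{k=1}^nI_k\,\ell(W_k-W_k').$$

Let $P_0$ be the law of the same construction when $W_k,W_k'$ are drawn from $\nu$ instead of $\bar\nu$, all other rules being unchanged. The density $dQ/dP_0$ is the product over the $n$ steps of $(1+\bar p(W_k))(1+\bar p(W_k'))$. Successive conditioning gives

$$E_{P_0}(dQ/dP_0)^2\le(1+\kappa^2)^{2n}\le e^{72T^2}.\tag{2.6}$$

Under $P_0$, the $3n$ variables $W_k,W_k',I_k$ are independent. Given $W$, the functional $\ell$ is fixed and each $\ell(W_k')$ has mean zero. Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain, for $0<t\le\sqrt n$,

$$E_{P_0}[e^{tV}\mid W]\le\prod_{k=1}^n\Big(1+\frac{\rho t\,\ell(W_k)}{2\sqrt n}+\frac{\rho t^2}n\Big)\le\exp\Big(\frac{\rho t}2\|S(W)\|+\rho t^2\Big).$$

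Changing one coordinate changes $\|S\|$ by at most $2/\sqrt n$. The bounded difference inequality [9] therefore gives $Ee^{y\|S\|}\le\exp(yr\sqrt n+y^2/2)$ for $y\ge0$. Hence

$$E_{P_0}e^{tV}\le\exp\big(\tfrac12\rho tr\sqrt n+2\rho t^2\big).\tag{2.7}$$

Take $\lambda=M/\tau^3$, so that $2\lambda\le2\tau^2\sqrt n\le\sqrt n$. Combine the Cauchy–Schwarz inequality with (2.6), and with (2.7) at $t=2\lambda$. Using $r\le\tau^2$ and $\rho=24T/\sqrt n\le24\tau^4$, we find

$$\log E_Qe^{\lambda V}\le36T^2+\tfrac12\rho\lambda r\sqrt n+4\rho\lambda^2\le(36+12+96)T^2=\lambda s .$$

So $E_Q(V-s)^+\le1/\lambda$, and (2.5) yields $E_QD_n^+\le\tau^2$. Together with (2.4), this proves (2.1). ∎

We now deduce Theorem 1. The ratio $\Delta/R$ is as small as we please when $c$ is small. Take $M=3R+\sqrt{2\log(1/\delta)}$. Then $\tau\le\delta M/R$, so

$$M\tau\le18\Delta,\qquad \tau\le6\Delta/R\le\tfrac13 .$$

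Also $\Phi(-M)\le e^{-M^2/2}\le3\delta\varphi(3R)$. Thus $\Phi$ increases by at least $\Phi(-M)$ over every subinterval of $[-3R,3R]$ of length $3\delta$.

Apply Lemma 2 with $z_i-3\delta$ in place of $z_i$. For a suitable $\eta=C\Delta\le R/2$, all closed convex $K_0,K_1$, and all $z_0,z_1\in[-2R,2R]$, it gives

$$P\{S\in K_i\}\ge\Phi(z_i),\ i=0,1\quad\Longrightarrow\quad P\{S\in K_{1/2}^\eta\}\ge\Phi(z_{1/2}-\eta).\tag{2.8}$$

Here $K^\eta=\{x:\operatorname{dist}(x,K)\le\eta\}$.

Let $z_0,z_1\in[-R,R]$. We claim that for dyadic $t$,

$$P\{S\in K_t^{2\eta}\}\ge\Phi(z_t-2\eta).\tag{2.9}$$

This is clear for $t=0,1$, and we use induction on the denominator. By symmetry, assume that $t\le1/2$. Apply (2.8) to the sets $K_0$ and $K_{2t}^{2\eta}$, at the levels $z_0$ and $z_{2t}-2\eta$. The midpoints of these sets lie in $K_t^\eta$, and the average of the levels is $z_t-\eta$. This gives (2.9).

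Finally, we may intersect $K_0$ and $K_1$ with the ball of radius $\sqrt n$, which contains $S$. Then $K_t$ is continuous in $t$ for the Hausdorff distance. So (2.9) extends to every $t$, with $3\eta$ in place of $2\eta$. ∎

## 3. PROOF OF THEOREM 2

Put $\tilde q=q-\sqrt n\,EU_n$. For $z\ge0$, we have

$$\Phi(-z)\ge\varphi(z+1)>e^{-(z+2)^2/2}.\tag{3.1}$$

Together with (1.2), this shows that

$$|\tilde q(z)|\le\tfrac12|z|+1\quad\text{for all }z.\tag{3.2}$$

Suppose first that $\mathcal A$ is finite. Take $\xi_k=(I_A(X_k)-\mu(A))_{A\in\mathcal A}$ with the maximum norm, so that $\|S\|=\sqrt n\,U_n$. Apply Theorem 1, with $4R$ in place of $R$, to the balls of radii $q(z_0)$ and $q(z_1)$ about the origin. For some $\eta=C\Delta\le R$, we get

$$q(z_t-\eta)\le(1-t)q(z_0)+tq(z_1)+\eta,\qquad z_0,z_1\in[-4R,4R].\tag{3.3}$$

If finite classes increase to a countable class, their deviations increase to $U_n$ and their quantiles increase to $q$. The number $r=EU_n$ is admissible in Theorem 1 for all of them. Hence (3.3) holds for every pointwise separable class.

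Let $\psi$ be the greatest convex minorant of $q$ on $[-4R,4R]$. Its value at $z$ is the infimum of $(1-t)q(z_0)+tq(z_1)$ over all representations $z=z_t$. So (3.3) gives

$$q(z-\eta)-\eta\le\psi(z)\le q(z).$$

The function $\psi$ attains its minimum at $-4R$ and is therefore nondecreasing. By (3.2), its total increase is at most $6R$, so its slopes on $[-4R,2R]$ are at most 3. For $|z|\le R$, it follows that

$$\psi(z)\le q(z)\le\psi(z+\eta)+\eta\le\psi(z)+4\eta .$$

Continuing $\psi$ outside $[-R,R]$ by tangent lines completes the proof. ∎

## 4. PROOFS OF THEOREM 3 AND THE COROLLARY

*Proof of Theorem 3(a).* Let $R=R_n\to\infty$ so slowly that $\Delta\to0$. After $\sqrt n\,EU_n$ is subtracted, the functions given by Theorem 2 are 3-Lipschitz and bounded at the origin. By the Arzelà–Ascoli theorem, every subsequence has a further subsequence along which $\tilde q$ converges pointwise to a nondecreasing convex function $\psi$.

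By (3.2), $\psi(z)\le|z|/2+1$, so no slope of $\psi$ exceeds $1/2$. The variable $\sqrt n(U_n-EU_n)$ has the law of $\tilde q(Z)$. Convergence in law follows, and (3.2) gives convergence of all moments by dominated convergence. In particular, $E\psi(Z)=0$. ∎

The examples below use finite probability spaces, which can be placed on the real line.

*Proof of Theorem 3(b).* First let $\psi(z)=\max_j(\theta_jz/2+b_j)$ be a maximum of finitely many lines, with $0\le\theta_j\le1$. We do not yet require it to be centered. Fix $m$, and take a space carrying the following independent objects:

- an event $B$ of probability $1/2$;
- events $C_{jl}$ of probability $\theta_j$, for $1\le l\le m$;
- a partition into $n^3$ cells of equal probability.

Put

$$\sigma_j^2=\theta_j(1-\theta_j)/2,\qquad k_j=\big\lfloor n^{3/4}+\sqrt n\,\big(b_j-\sigma_j\sqrt{2\log m}\big)\big\rfloor .$$

For large $n$, let $\mathcal A$ consist of all sets $(B\cap C_{jl})\cup L$, where $L$ is a union of at most $k_j$ cells. Note that $\mu(L)\le n^{-2}$.

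With probability tending to one, the observations fall in distinct cells and at least $n/3$ of them fall outside $B$. On this event,

$$\sup_{A\in\mathcal A}(\mu_n-\mu)(A)=\max_{j,l}\big[(\mu_n-\mu)(B\cap C_{jl})+k_j/n\big]+O(n^{-2}).$$

The deviations of the opposite sign are only $O_P(n^{-1/2})$, so this supremum equals $U_n$ with probability tending to one. Next,

$$I_{B\cap C_{jl}}-\theta_j/2=\theta_j(I_B-\tfrac12)+I_B(I_{C_{jl}}-\theta_j),$$

and the variables $I_B-\frac12$ and $I_B(I_{C_{jl}}-\theta_j)$ are pairwise uncorrelated. By the central limit theorem, $\sqrt n\,U_n-n^{1/4}$ converges in law to

$$\max_j\Big[\tfrac12\theta_jZ+b_j+\sigma_j\Big(\max_{l\le m}Z_{jl}-\sqrt{2\log m}\Big)\Big],$$

where $Z$ and the $Z_{jl}$ are independent standard normal variables. As $m\to\infty$, this tends to $\psi(Z)$ in probability.

Every $\psi\in\Psi$ is a pointwise limit of such maxima of lines. A diagonal choice therefore gives classes for which $\sqrt n\,U_n-n^{1/4}$ converges in law to $\psi(Z)$. Tightness and (1.2) make this sequence uniformly integrable. Hence $\sqrt n\,EU_n-n^{1/4}\to E\psi(Z)=0$, and both assertions follow. ∎

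*Proof of Theorem 3(c).* Split an event $B$ of probability $p$ into $n^3$ cells of equal probability. Let $\mathcal A$ be the class of unions of at most $\lfloor pn\rfloor$ of these cells. Its VC dimension is $\lfloor pn\rfloor$. With probability tending to one, no cell contains two observations, and then

$$U_n=\min(\mu_n(B),p)+O(1/n).$$

The claim follows from the central limit theorem for $\mu_n(B)$ and the bound $0\le U_n\le1$. ∎

*Proof of the Corollary.* (a) We argue along subsequences on which $\tilde q\to\psi\in\Psi$ pointwise. Then $E\psi(Z)^2=s^2$, and the three conditions become

$$\psi(z)\equiv sz,\qquad \psi(0)=0,\qquad E\psi(Z)^3=0 .$$

The first implies the other two. If $s=0$ all three hold, so assume that $s>0$. The second condition is equality in Jensen's inequality, which makes $\psi$ linear.

Assume the third condition, and let $H(x)=P\{\psi(Z)>x\}-P\{sZ>x\}$. The first three moments of the two variables agree, so $H$ is orthogonal to every polynomial of degree at most two. By convexity, $\{x:\psi(x/s)\le x\}$ is an interval. By monotonicity, $H\le0$ on this interval and $H\ge0$ off it. Hence $gH\ge0$ for some nonzero polynomial $g$ of degree at most two. Since $\int gH=0$, the function $H$ vanishes almost everywhere, and $\psi(z)\equiv sz$.

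(b) Put $x_n=\sqrt n\,\varepsilon_n$. Fix $0<\alpha'<\alpha$ and $0<t'<t$, and let $\zeta_n=\sqrt{2\alpha'}\,x_n$. The hypothesis and (3.1) give $\tilde q(\zeta_n)\le x_n$ for large $n$, while $|\tilde q(0)|\le1$.

With $R=(1+t)\zeta_n$, the error in Theorem 2 is $o(x_n)$. Convexity therefore yields

$$\tilde q(-t'\zeta_n)\ge-t'x_n-o(x_n),$$

and, if $t\le1$,

$$\tilde q(t'\zeta_n)\le t'x_n+o(x_n).$$

For large $n$, each probability in question is thus at most $\Phi(-t'\zeta_n)\le e^{-\alpha't'^2x_n^2}$. Now let $\alpha'\uparrow\alpha$ and $t'\uparrow t$. ∎

*Note.* The limit in Theorem 3(a) need not come from the Gaussian process with the same covariance. Split the space into $n^3$ cells of equal probability. Let $\mathcal A$ consist of one event of probability $1/2$ and all unions of at most $k$ cells, where $k/\sqrt n\to\infty$ and $k/n\to0$. Then $U_n=k/n+O(n^{-2})$ with probability tending to one, so $\psi=0$. The Gaussian process is $O_P(kn^{-3/2}\sqrt{\log n})$ uniformly over the unions of cells, so its supremum norm converges in law to the nondegenerate variable $|Z|/2$.
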